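\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Evidence Upper Confidence Bound Algorithm for Contextual Bandits with Optimal First and Second Order Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual multi-armed bandits (CMAB) model repeated decisions whose rewards depend on side information. Rawson and Freeman gave an $O(\ln^2 n)$ regret bound for their Deep UCB algorithm on Weak CMAB problems, where the mean rewards are continuous and one arm is well separated from the rest. We determine the optimal regret on this class. Our algorithm, Evidence UCB, has regret $(C+o(1))\ln n$ for an explicit $C$, and no consistent algorithm has a smaller constant. It does not know the horizon, the gaps, the variances, the context distribution or a modulus of continuity. For $\beta$-H\"older problems in dimension $m$ we also find the next term: the minimax excess over $C\ln n$ is $\Theta((\ln n)^{(m+\beta)/(m+2\beta)})$. Finally, we replace the Weak condition by the absence of ties for the best arm. Logarithmic regret is then possible exactly when the context space has finitely many connected components, and in that case we again attain the optimal constant.

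\medskip
\noindent\textbf{Key Words:} Contextual Bandit, Regret, Asymptotic Optimality, Unknown Variance, Sequential Testing, Nonparametric Estimation
\end{abstract}

\section{Introduction}

A system that selects information for its users must sometimes offer an item it believes to be inferior, in case that belief is wrong. Such trials are not equally useful. For some users the inferior item does little harm, and some users give more reliable feedback than others. A system that observes a context can choose when to run its trials, but it must first learn which contexts are the good ones for this purpose.

Rawson and Freeman \cite{RF} proposed Deep UCB, which fits one neural network to the mean reward and another to its variance. Their main theorem gives regret $O(\ln^2n)$ after $n$ rounds on the class of \emph{Weak} CMAB problems. Removing one logarithm is easy. A Weak problem has the same best arm in every context, so a classical UCB rule \cite{ACF}, given a bound on the noise level, can ignore the contexts and obtain $O(\ln n)$. However, every rule that ignores the contexts can be suboptimal by an arbitrarily large factor. The sharp results that we know for contextual bandits need a parametric model or a model with finite covering numbers, and the Weak class is neither.

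We introduce an algorithm called Evidence UCB and prove three results, each with a matching lower bound.
\begin{enumerate}
\item It attains the optimal coefficient of $\ln n$ on every Weak problem (Theorem \ref{weak}).
\item On $\beta$-H\"older Weak problems in dimension $m$, it attains the minimax order of the second term, which is $(\ln n)^{(m+\beta)/(m+2\beta)}$ (Theorem \ref{second}). This term is the cost of learning where to explore.
\item If the best arm is only assumed to be unique in each context, it attains the optimal coefficient whenever logarithmic regret is possible. Otherwise it comes within an arbitrarily slowly growing factor of $\ln n$ (Theorem \ref{strict}).
\end{enumerate}
Earlier work is reviewed in Section 2, and the model is set up in Section 3. Section 4 presents the algorithm, Section 5 works out two examples, Section 6 states the regret bounds, and Section 7 concludes. The proofs are in the appendix.

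\section{Previous Work}

For bandits without contexts, the optimal coefficient of $\ln n$ was found by Lai and Robbins \cite{LR} and by Burnetas and Katehakis \cite{BK}. A Gaussian arm with gap $\Delta$ and unknown variance $\sigma^2$ contributes $2\Delta/\ln(1+\Delta^2/\sigma^2)$ \cite{CHK}. In well-behaved models without contexts the second term has order $\ln\ln n$ \cite{GMS}. Ramdas \cite{Ram} recently characterized the context-free models in which the optimal coefficient is attainable. His policies multiply evidence over independent blocks, using tests that become valid after a problem-dependent time. Our proof uses both devices.

The closest work with contexts is by Wang, Kulkarni and Poor \cite{WKP}. When the best arm does not depend on the context, they postpone exploration until the most informative context arrives. That idea is the starting point of our algorithm. They minimize the number of inferior pulls, and their optimal rule requires two arms, finitely many contexts, a finite parameter set and a saddle point condition. The related problem of choosing among data sources with unknown noise levels is studied in \cite{BLS}.

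Graves and Lai \cite{GL} gave a general lower bound for structured models, and our first order lower bounds follow their change of measure argument. Matching algorithms exist for linear models with finitely many contexts \cite{HLS,TPRL} and, under regularity conditions, for general models with finitely many decisions \cite{DM}. We follow the estimate, test and commit pattern used in \cite{DM}. Wagenmaker and Foster \cite{WF} treat contextual bandits with general function classes. They assume a known context distribution, and their bounds involve covering numbers of the model. We know of no earlier matching bounds on the second term for a nonparametric contextual model.

Other methods aim at the order of the regret. These include neural algorithms with bounds of square root type \cite{ZLG,BML}, binning methods for rewards of known smoothness \cite{PR}, and gap-dependent bounds in terms of the complexity of a given function class \cite{FRSX}. The exponent in our second term is that of continuum-armed bandits \cite{Kle}, with $\ln n$ in the role of the horizon. We adapt the hidden bump lower bound from that subject. As in \cite{AB}, we avoid an extra logarithmic factor by scaling the exploration bonus to the budget per option.

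\section{Contextual Bandits}

There are $K\ge2$ arms. Contexts $X_1,X_2,\dots$ are i.i.d.\ with a law $P$ whose support $\X\subset\R^m$ is compact. Distances are measured in the maximum norm. In round $t$ the learner sees $X_t$, chooses an arm $I_t$, and receives a reward with conditional law $N(\mu_{I_t}(X_t),\sigma^2_{I_t}(X_t))$. The means $\mu_i$ are continuous. This is the setting of the regret analysis in \cite{RF}. For the variances, we assume that each $\sigma_i^2$ is measurable and lies between two positive constants, which the learner does not know.

Put $\mu_*(x)=\max_i\mu_i(x)$ and $\Delta_i(x)=\mu_*(x)-\mu_i(x)$. Let $T_i(n)$ count the pulls of arm $i$ up to round $n$. The regret is
\[
\Reg_n=\E\sum_{t=1}^n\Delta_{I_t}(X_t).
\]
An algorithm is \emph{consistent} on a class if $\Reg_n=o(n^p)$ for every $p>0$ and every problem in the class.

\subsection{Weak and Strict Problems}

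Write $\mu_{i,\max}$ and $\mu_{i,\min}$ for the extreme values of $\mu_i$ on $\X$. As in \cite{RF}, a problem is \emph{Weak} if there is an arm $*$ with
\begin{equation}\label{eq:weak}
\mu_{*,\min}>3\mu_{i,\max}-2\mu_{i,\min}\qquad\text{for all }i\ne *.
\end{equation}
We call a problem \emph{Strict} if every $x\in\X$ has a unique best arm $\pi^*(x)$. Every Weak problem is Strict. In a Strict problem $\pi^*$ is locally constant, and by compactness the nonzero gaps lie in an interval $[\Delta_{\min},\Delta_{\max}]$ with $\Delta_{\min}>0$. The best arm may differ between connected components of $\X$.

In the \emph{weak setting} the learner knows that the problem is Weak. In the \emph{strict setting} it knows $\X$ and knows that the problem is Strict. The level that an inferior arm would have to pass in order to become best is
\[
\theta(x)=\begin{cases}3\mu_{*,\max}-2\mu_{*,\min}&\text{in the weak setting,}\\ \mu_*(x)&\text{in the strict setting.}\end{cases}
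\]
For $i\ne\pi^*(x)$ define
\[
\rho_i(x)=\frac{\Delta_i(x)}{d(\theta(x)-\mu_i(x),\sigma_i^2(x))},
\qquad\text{where}\quad d(g,v)=\tfrac12\ln\Big(1+\frac{g^2}{v}\Big).
\]
Since $d(g,v)$ is the Kullback--Leibler divergence $\mathrm{KL}(N(0,v)\,\|\,N(g,v+g^2))$, the ratio $\rho_i(x)$ is the regret paid per unit of evidence against arm $i$ at $x$. With the appropriate $\theta$ in each case, our constants are
\[
C_W=\sum_{i\ne *}\ \essinf_{x\in\X}\rho_i(x),
\qquad
C_S=\sum_{G}\ \sum_{i\ne\pi^*(G)}\ \essinf_{x\in G}\rho_i(x).
\]
The essential infima are with respect to $P$. The constant $C_S$ is defined when $\X$ has finitely many connected components $G$.

\section{Evidence Upper Confidence Bound for CMAB}

Like Deep UCB, our method estimates both a mean and a variance function. We use averages over small cells in place of trained networks. The estimates feed a sequential test, and an upper confidence bound selects the \emph{context} in which to explore.

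Let $\varphi(y;\nu,v)$ be the density of $N(\nu,v)$. Given estimates $\nu$ and $v$, the evidence that a reward $y$ supplies against its mean being at least $\theta$ is
\[
\ell(y;\nu,v,\theta)=\ln\frac{\varphi(y;\nu,v)}{\varphi(y;\theta,v+(\theta-\nu)^2)}.
\]
This is a quadratic polynomial in $y$. For any $Y$ with mean $\nu$ and variance $v$, Gaussian or not,
\begin{equation}\label{eq:drift}
\E\,\ell(Y;\nu,v,\theta)=d(\theta-\nu,v).
\end{equation}

The only parameter is a \emph{schedule}: a nonincreasing sequence of powers of two $h_k\le1$ such that $h_k\to0$ and $h_k\ge2^{-\alpha k}$ for some $\alpha<1/m$. One choice is $h_k=2^{-\lfloor k/(m+2)\rfloor}$. Exploration is divided into stages $k=1,2,\dots$. In stage $k$ we write
\[
b=2^k,\qquad h=h_k,\qquad \eta=\eta_k=(bh^m)^{-1/2}.
\]
The \emph{cells} are the nonempty intersections of $\X$ with half-open dyadic cubes of side $h$. In the weak setting all cells form one \emph{group}. In the strict setting we join two cells if the closures of their cubes meet, and the groups are the connected components of the resulting graph. A group is identified with the union of its cells.

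Each stage runs Algorithm \ref{alg} on its own data. It may produce a \emph{candidate} map from contexts to arms, and it keeps a nondecreasing \emph{score} $Z\in[0,b]$. In the weak setting a candidate is a single arm, so $\X$ need not be known.

\begin{algorithm}[ht]
\DontPrintSemicolon
Set $Z=0$. The stage is cut off once it has used $2b^5$ rounds.\;
\# Survey, lasting $b^5$ rounds\;
In each cell $q$, use the first $Kk^2$ visits to pull every arm $k^2$ times. Let the label $a_q$ be the arm with the best average, and play $a_q$ on later visits.\;
Call $q$ \emph{active} if it is visited at least $Kk^2+b^4$ times. Then let $u_q$ be the average of the $b^4$ rewards that follow its first $Kk^2$ visits.\;
\lIf{no cell is active, or two active cells in one group have different labels}{end the stage with no candidate}
The candidate $\hat\pi$ gives each cell the label of the nearest active cell, comparing centers of cubes.\;
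For active $q$, set $\theta_q=3\max_{q'}u_{q'}-2\min_{q'}u_{q'}-5/b$ (weak) or $\theta_q=u_q$ (strict).\;
\# Test\;
A \emph{task} is a pair $(G,i)$, where the group $G$ has active cells and $i$ is not their label. Set $S_{G,i}=0$ for each task.\;
\While{$Z<b$}{
 Take a task $(G,i)$ with the smallest $S_{G,i}$.\;
 For active $q\subset G$, let $s_q,\hat\mu_q,\hat v_q$ be the number, mean and variance (with divisor $s_q$) of this stage's rewards from arm $i$ in $q$.\;
 \lIf{some such $q$ has $\hat v_q=0$ or $\hat\mu_q\ge\min(u_q,\theta_q)$}{end the stage}
 Choose an active $q\subset G$ that maximizes
 $\dfrac{d(\theta_q-\hat\mu_q,\hat v_q)}{u_q-\hat\mu_q}+\eta^{-1/2}s_q^{-3/4}$.\;
 Play $\hat\pi$ until a context falls in $q$. In that round pull $i$ and observe $Y$.\;
 Add $\ell(Y;\hat\mu_q,\hat v_q,\theta_q)$ to $S_{G,i}$.\;
 Set $Z=\min\{b,\ \max\{Z,\ \min_{G',i'}S_{G',i'}\}\}$.\;
}
\caption{Stage $k$ of Evidence UCB}\label{alg}
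\end{algorithm}

The stages are combined by voting. The \emph{vote} of a map $\pi$ is the sum of the current scores of all stages whose candidate is $\pi$. If some vote exceeds $\ln t$ at the start of round $t$, Evidence UCB plays a map with the largest vote. Otherwise it gives the round to the first unfinished stage. A stage is therefore paused whenever there is enough evidence for the present time. All ties are broken by fixed rules.

\section{Examples}

We have run no experiments, but the constants are easy to evaluate. Take $K=2$ and let $P$ be uniform on $[0,1]$.

First let $\mu_1=1$ and $\mu_2=0$. Let $\sigma_2^2=v<1$ on $[0,p]$ and $\sigma_2^2=1$ elsewhere. Then $C_W=2/\ln(1+1/v)$. If an algorithm ignores contexts, the context at each of its pulls has law $P$. If it is also consistent, inequality \eqref{eq:info} in the appendix shows that its coefficient is at least
\[
\frac{2}{(1-p)\ln2+p\ln(1+1/v)}.
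\]
Letting $p\to0$ and then $v\to0$ makes the ratio of this to $C_W$ arbitrarily large.

Next let $\mu_1(x)=1+x$ and $\mu_2=0$, with unit variances. In the weak setting $\theta=4$ and $C_W=2/\ln17\approx0.71$, attained at $x=0$. In the strict setting $C_S=\min_{1\le g\le2}2g/\ln(1+g^2)\approx2.49$, attained at $x\approx0.98$. Knowing \eqref{eq:weak} thus changes both the optimal regret and the best place to explore.

\section{Regret Bounds Analysis}

The test must remain valid when the estimates are wrong and when the noise level varies inside a cell. The following known inequality ensures this. We include its short proof in the appendix, in the one-sided form that we use.

\begin{theorem}[see \cite{WR} and {\cite[Section 4.3.2]{GLH}}]\label{evalue}
Let $\nu<\theta\le\mu$ and $v,\sigma^2>0$. If $Y\sim N(\mu,\sigma^2)$, then $\E\exp\ell(Y;\nu,v,\theta)\le1$.
\end{theorem}

Our first result gives the exact leading term on the class of \cite{RF}.

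\begin{theorem}\label{weak}
In the weak setting, Evidence UCB with any schedule satisfies
\[
\lim_{n\to\infty}\frac{\Reg_n}{\ln n}=C_W
\]
on every Weak problem. Every algorithm that is consistent on the Weak class has $\liminf_n\Reg_n/\ln n\ge C_W$ on every Weak problem.
\end{theorem}

The quantity bounded in \cite{RF} is $\sup_x\sum_i\Delta_i(x)\E T_i(n)$. It is within a factor $\Delta_{\max}/\Delta_{\min}$ of $\Reg_n$, so its optimal order is also $\ln n$. The order $\ln n$ is attained even if the variances are only bounded above, because the learner can add independent Gaussian noise to its rewards.

A change of algorithm is necessary. With bounded networks, the index of Deep UCB1 for an arm with $s$ pulls is a bounded term plus $((2\ln t+O(1))/\sqrt s)^{1/2}$. At the last pull of the most played arm we have $t\ge n/K$, and the index of that arm is bounded. Every other arm must then have been pulled $\Omega(\ln^2n)$ times.

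We turn to the second term. Fix $\beta\in(0,1]$ and $B\ge10$. Let $\cH$ be the class of Weak problems on $[0,1]^m$ in which $P$ has a density at least $1/B$,
\[
|\mu_i|\le B,\qquad 1/B\le\sigma_i^2\le B,\qquad\Delta_{\min}\ge1/B,
\]
and each $f\in\{\mu_i,\sigma_i^2\}$ satisfies $|f(x)-f(y)|\le B\|x-y\|^\beta$.

\begin{theorem}\label{second}
Let $\gamma=(m+\beta)/(m+2\beta)$. There are $c_1,c_2>0$ and $n_0$, depending only on $K,m,\beta,B$, such that for $n\ge n_0$,
\[
c_1(\ln n)^\gamma\ \le\ \inf_{\text{algorithms}}\ \sup_{M\in\cH}\big[\Reg_n(M)-C_W(M)\ln n\big]\ \le\ c_2(\ln n)^\gamma .
\]
The infimum includes algorithms that know $n$, $P$ and $B$. Evidence UCB with $h_k=2^{-\lfloor k/(m+2\beta)\rfloor}$ attains the upper bound without knowing them.
\end{theorem}

Our last result removes condition \eqref{eq:weak}.

\begin{theorem}\label{strict}
Consider the strict setting on a compact set $\X$.
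\begin{enumerate}
\item[(a)] If $\X$ has finitely many connected components, Evidence UCB with any schedule satisfies $\Reg_n/\ln n\to C_S$ on every Strict problem. Every consistent algorithm has $\liminf_n\Reg_n/\ln n\ge C_S$.
\item[(b)] If $\X$ has infinitely many connected components, every consistent algorithm has $\Reg_n/\ln n\to\infty$ on every Strict problem. For each $f(n)\to\infty$ there is a schedule with which Evidence UCB has $\Reg_n=o(f(n)\ln n)$ on every Strict problem.
\end{enumerate}
\end{theorem}

In particular, regret $o(\ln n\,\ln\ln n)$ is possible on every compact context space as soon as there are no ties for the best arm.

\section{Conclusion}

The optimal regret on Weak CMAB problems is $(C_W+o(1))\ln n$, and the constant is set by the contexts where evidence is cheapest. Under H\"older smoothness, finding those contexts costs a further $\Theta((\ln n)^\gamma)$ in the worst case. For Strict problems, the number of components of the context space decides whether logarithmic regret is possible. The stage lengths were chosen for a simple proof and the lower order constants are large. Whether a practical method with gradient-trained networks can match these bounds is left open.

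\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{evalue}]
Translate so that $\theta=0$. Put $g=-\nu>0$, $w=v+g^2$, $y_0=w/g$ and $\lambda=vw/g^2$. Completing the square gives
\[
\exp\ell(y;\nu,v,0)=\sqrt{w/v}\,\exp\Big(\frac12-\frac{(y+y_0)^2}{2\lambda}\Big).
\]
Let $z=y_0/\sqrt{\lambda+\sigma^2}$. A Gaussian integral, together with $\mu\ge0$, gives
\[
\E\exp\ell(Y;\nu,v,0)=z\exp\Big(\frac12-\frac{(\mu+y_0)^2}{2(\lambda+\sigma^2)}\Big)\le ze^{(1-z^2)/2}\le1.\qedhere
\]
\end{proof}

\subsection*{Preliminaries for the upper bounds}

The letters $A$ and $c$ denote positive constants that may change from line to line. Statements about stage $k$ are for $k\ge k_0$, where $k_0$ is a sufficiently large constant. These constants may depend on the problem and the schedule, but not on $k$ or $n$. In the weak setting they depend on the problem only through $K$, $m$ and upper bounds on $\operatorname{diam}\X$, $|\mu_i|$, $\sigma_i^2$, $\sigma_i^{-2}$ and $1/\Delta_{\min}$. In particular they are uniform over $\cH$. The \emph{finite case} means either the weak setting, or the strict setting with finitely many components.

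\paragraph{Cells.}
Let $N=N_k$ be the number of cells. The conditions on the schedule give
\begin{equation}\label{eq:N}
N\le Ah^{-m}=Ab\eta^2,\qquad b^{-1/2}\le\eta\le b^{-c},\qquad k^4N\le b.
\end{equation}
Call a cell \emph{heavy} if $P(q)\ge4/b$, and let $H_k$ be the union of the heavy cells. Then $P(\X\setminus H_k)\le4N/b$, which is summable in $k$. Hence almost every $x$ lies in $H_k$ for all large $k$.

Put $r_k=h_k+\sup_{x\in\X}\operatorname{dist}(x,H_k)$. Every $x\in\X$ is within $r_k$ of all points of some heavy cell. Since $\X$ is the compact support of $P$, balls of a fixed radius centered in $\X$ have mass bounded away from zero. They therefore all meet $H_k$ for large $k$, so $r_k\to0$. Let $\omega$ be the largest of the moduli of continuity of the $\mu_i$.

We use three facts for $k\ge k_0$.
\begin{enumerate}
\item[(G1)] The map $\pi^*$ is constant on each group.
\item[(G2)] If all heavy cells are active and all active cells have the correct label, the candidate exists and equals $\pi^*$.
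\item[(G3)] In the finite case each group contains a heavy cell. In the strict finite case the groups are the components of $\X$.
\end{enumerate}
These are immediate in the weak setting. In the strict setting the level sets of $\pi^*$ are disjoint compact sets, so they are a positive distance apart. Points in joined cells are within $2h$, which gives (G1). Under the hypothesis of (G2), each point receives the label of a cell within distance $r_k+2h$, which gives (G2). Different groups are at distance at least $h$, so each component lies in one group. If there are finitely many components, they are a positive distance apart, and (G3) follows from $h_k\le r_k\to0$.

\paragraph{Probability space.}
A round is assigned to a stage before its context is seen, and within a stage the choice of arm depends on the context only through its cell. We may therefore generate the stages independently, as follows. Each stage has an i.i.d.\ sequence of cells. For each arm $i$ and each cell $q$ with $P(q)>0$, it also has an independent i.i.d.\ \emph{stack} of pairs $(X,Y)$, with $X\sim P(\cdot\mid q)$ and $Y\mid X\sim N(\mu_i(X),\sigma_i^2(X))$. A pull of $i$ in $q$ reads the next pair from that stack.

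For the same reason, $\Reg_n$ is unchanged if a pull of $i$ in $q$ during a stage is charged the \emph{cost} $\E[\Delta_i(X)\mid X\in q]$.

The rewards $Y_1,Y_2,\dots$ in a stack are uniformly sub-Gaussian. Write $\bar\mu_{i,q}$ and $\bar v_{i,q}$ for their mean and variance, and put
\[
F_s=\Big|\sum_{l\le s}(Y_l-\E Y_l)\Big|+\Big|\sum_{l\le s}(Y_l^2-\E Y_l^2)\Big|.
\]

\paragraph{Good events.}
Let $\cA_k$ be the event that every heavy cell is active, and that every active cell satisfies $P(q)\ge1/(2b)$ and $|u_q-\bar\mu_{a_q,q}|\le1/b$. This event is determined by the survey. Let $\cB_k$ be the event that both of the following hold:
\begin{itemize}
\item in every stack, $F_s\le k^{2/3}\sqrt s$ and $|Y_s|\le k^{2/3}$ for $k^2\le s\le2b^5$;
\item every cell with $P(q)\ge1/(2b)$ appears in every run of $b^2$ consecutive terms among the first $2b^5$ terms of the cell sequence.
\end{itemize}
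Then
\begin{equation}\label{eq:prob}
\Pb(\cA_k^c)\le Ae^{-cb^2},\qquad\Pb(\cB_k^c)\le Ae^{-ck^{4/3}}.
\end{equation}
For the first bound, apply Hoeffding's inequality to the visit counts, and the sub-Gaussian tail bound to the average of entries $k^2+1,\dots,k^2+b^4$ of each stack. For the second, Bernstein's inequality for sub-exponential variables gives
\[
\Pb(F_s>k^{2/3}\sqrt s)\le4\exp(-c\min\{k^{4/3},k^{2/3}\sqrt s\}),
\]
and $\sqrt s\ge k$. Also $\Pb(|Y_s|>k^{2/3})\le Ae^{-ck^{4/3}}$, and a given run misses a given cell of mass at least $1/(2b)$ with probability at most $e^{-b/2}$. Each union bound has at most $Ab^6=A2^{6k}$ terms, which is absorbed by decreasing $c$.

On $\cB_k$ the averages that define the labels have error at most $k^{-1/3}<\Delta_{\min}/2$. By (G1) and (G2),
\begin{equation}\label{eq:correct}
\text{on }\cA_k\cap\cB_k\text{ all labels are correct and the candidate is }\pi^*.
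\end{equation}

\begin{lemma}\label{votes}
Let $W$ be the sum of the final scores of all stages that have a candidate different from $\pi^*$. Then $\E e^W\le A$.
\end{lemma}

\begin{proof}
Let $W_k$ be the contribution of stage $k$. Condition on a survey for which $\cA_k$ holds and the candidate is wrong. By (G2), the active cells of some group $G$ have a label $a$ different from $i=\pi^*(G)$. So $(G,i)$ is a task.

We claim that $\theta_q\le\mu_i(x)$ for all active $q\subset G$ and all $x\in q$. In the weak setting, $\cA_k$ and \eqref{eq:weak} give $\theta_q\le3\mu_{a,\max}-2\mu_{a,\min}<\mu_{i,\min}$. In the strict setting,
\[
\theta_q\le\mu_a(x)+\omega(h)+1/b\le\mu_a(x)+\Delta_{\min}\le\mu_i(x).
\]

Apply Theorem \ref{evalue} conditionally on the past and the current context. It shows that $\exp S_{G,i}$ is a nonnegative supermartingale started at $1$. The final score $Z$ is at most the supremum of $S_{G,i}$. By Ville's maximal inequality, $Z>z$ has conditional probability at most $e^{-z}$. Since $Z\le b$, the conditional mean of $e^Z-1$ is at most $b$.

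By \eqref{eq:correct}, surveys of this kind have probability at most $\Pb(\cB_k^c)$. Therefore
\[
\E e^{W_k}\le1+e^b\,\Pb(\cA_k^c)+b\,\Pb(\cB_k^c).
\]
The last two terms are summable by \eqref{eq:prob}. The $W_k$ are independent and $\sum_{k<k_0}W_k\le2^{k_0}$, so the lemma follows.
\end{proof}

The next lemma controls the accumulated estimation error in one stack. Let $F'_r$ be defined like $F_r$ from the shifted sequence $Y_{k^2+1},Y_{k^2+2},\dots$. For a constant $L$, put
\[
\zeta_s=(1+Y_{s+1}^2)\frac{F_s}{s},\qquad
\Gamma(r)=F'_r+\sum_{s=k^2}^{k^2+r-1}\zeta_s,
\]
\[
D=\sup_{r\ge0}\big(\Gamma(r)-2\eta r\big),\qquad
U=\sup_{s\ge1}\Big(L\frac{F_s}{s}-\eta^{-1/2}s^{-3/4}\Big)_+ .
\]
We add subscripts $i,q$ when the stack needs to be named.

\begin{lemma}\label{fluct}
We have $\E D\le A/\eta$ and $\E U\le A\eta$. On $\cB_k$, $\Gamma(r)\le7k^2\sqrt r$ whenever $k^2+r\le2b^5$.
\end{lemma}

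\begin{proof}
The eighth moments of the rewards are bounded. Expanding fourth powers and applying Doob's inequality gives $\E\max_{l\le2s}F_l^4\le As^2$. The same holds for $F'$, and $\E\zeta_s^4\le As^{-2}$ by independence. For any $V\ge0$ and $y>0$,
\[
\E(V-y)_+\le\min\{(\E V^4)^{1/4},\ y^{-3}\E V^4\}.
\]
In the next two displays, $s$ runs over the positive integers and $r$ over $1,2,4,\dots$. We have
\[
D\le\sum_s(\zeta_s-\eta)_++\sum_r\Big(\max_{l\le2r}F'_l-\eta r\Big)_+,\qquad
U\le\sum_r\Big(\frac Lr\max_{l\le2r}F_l-\eta^{-1/2}(2r)^{-3/4}\Big)_+.
\]
Taking expectations and splitting each sum at $\eta^{-2}$ gives
\begin{align*}
\E D&\le A\sum_s\min\{s^{-1/2},\eta^{-3}s^{-2}\}+A\sum_r\min\{r^{1/2},\eta^{-3}r^{-1}\}\le A/\eta,\\
\E U&\le A\sum_r\min\{r^{-1/2},\eta^{3/2}r^{1/4}\}\le A\eta.
\end{align*}
On $\cB_k$ we have $\zeta_s\le2k^2/\sqrt s$, so the sum in $\Gamma(r)$ is at most $4k^2\sqrt r$. For $r\ge1$ we also have $F'_r\le F_{k^2+r}+F_{k^2}\le3k^2\sqrt r$.
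\end{proof}

To measure the discretization error, let $q_k(x)$ be the cell of $x\in H_k$ and put
\[
\xi_k(x)=\frac1b+\omega(r_k)+\max_i\big|\E[\sigma_i^2(X)\mid X\in q_k(x)]-\sigma_i^2(x)\big|.
\]
In the finite case define, for a sufficiently large constant $A_1$,
\[
C_k=\sum_{\text{groups }G}\ \sum_{i\ne\pi^*(G)}\ \inf_{x\in G\cap H_k}\big(\rho_i(x)+A_1\xi_k(x)\big).
\]

\begin{lemma}\label{stage}
On $\cA_k\cap\cB_k$, stage $k$ ends with score $b$ and costs at most $ANb$. In the finite case there is also a random variable $Q_k\ge0$ with $\E Q_k\le Ab\eta$ for which the following holds on $\cA_k\cap\cB_k$. At every moment of the stage, the cost so far is at most $C_kZ+Q_k$, where $Z$ is the current score.
\end{lemma}

\begin{proof}
Work on $\cA_k\cap\cB_k$. By \eqref{eq:correct}, the survey costs at most $ANk^2\le Ab\eta$, and the waiting rounds of the test cost nothing. Fix a task $(G,i)$. For active $q\subset G$ put
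\[
g_q=u_q-\bar\mu_{i,q},\qquad d_q=d(\theta_q-\bar\mu_{i,q},\bar v_{i,q}),\qquad e_q=d_q/g_q.
\]
We have $g_q\ge\Delta_{\min}-1/b$ and $\theta_q\ge u_q-5/b$. So $g_q$, $\theta_q-\bar\mu_{i,q}$, $\bar v_{i,q}$, $d_q$ and $e_q$ all lie in $[1/A,A]$. A pull of $i$ in $q$ costs at most $g_q+1/b$.

\emph{Step 1: the estimates.} With $s\ge k^2$ rewards from the stack,
\[
|\hat\mu_q-\bar\mu_{i,q}|+|\hat v_q-\bar v_{i,q}|\le AF_s/s\le Ak^{-1/3}.
\]
Hence the early exit inside the loop is never taken. The ratio in the index and the coefficients of the polynomial $\ell$ have bounded derivatives on the range of parameters involved. So for a constant $L$, which we use in the definition of $U$,
\begin{align}
\Big|\frac{d(\theta_q-\hat\mu_q,\hat v_q)}{u_q-\hat\mu_q}-e_q\Big|&\le L\frac{F_s}s,\label{eq:lip1}\\
|\ell(y;\hat\mu_q,\hat v_q,\theta_q)-\ell(y;\bar\mu_{i,q},\bar v_{i,q},\theta_q)|&\le L(1+y^2)\frac{F_s}s.\label{eq:lip2}
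\end{align}

\emph{Step 2: the evidence grows.} Suppose the first $j$ test pulls of the task are made in cells $q_1,\dots,q_j$, with $j_q$ of them in $q$. Let $S_j$ be the value of $S_{G,i}$ after them, and let $\Gamma^{(j)}=\sum_q\Gamma_{i,q}(j_q)$. By \eqref{eq:drift}, the sum of $\ell(Y;\bar\mu_{i,q},\bar v_{i,q},\theta_q)$ over the test pulls in $q$ is within $AF'_{j_q}$ of $j_qd_q$. Together with \eqref{eq:lip2}, this gives
\begin{equation}\label{eq:growth}
S_j\ge\sum_{l\le j}d_{q_l}-A\Gamma^{(j)}.
\end{equation}
By Lemma \ref{fluct}, the Cauchy--Schwarz inequality and \eqref{eq:N}, we have $\Gamma^{(j)}\le7k^2\sqrt{Nj}\le7\sqrt{bj}$. Thus $S_j\ge j/A-A\sqrt{bj}$.

If the task is selected for a further pull, its evidence is the smallest, so $S_j\le Z<b$ at that time. This forces $j\le Ab$. There are at most $KN$ tasks, so the test makes at most $ANb\le Ab^2$ such pulls. Each takes at most $b^2$ rounds including the wait, and $Ab^4<b^5$. The stage is therefore not cut off. It ends with $Z=b$ and costs at most $ANb$.

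\emph{Step 3: a cheap cell exists.} From now on assume the finite case. Let $q\subset G$ be heavy and let $x\in q$. Then
\[
|u_q-\mu_*(x)|+|\bar\mu_{i,q}-\mu_i(x)|+|\bar v_{i,q}-\sigma_i^2(x)|+|\theta_q-\theta(x)|\le A\xi_k(x).
\]
For the variance we used $\bar v_{i,q}=\E[\sigma_i^2(X)\mid X\in q]+\operatorname{Var}(\mu_i(X)\mid X\in q)$. For $\theta_q$ in the weak setting we used that there are active cells within $r_k$ of the points where $\mu_*$ is largest and smallest. It follows that $1/e_q\le\rho_i(x)+A_1\xi_k(x)$ if $A_1$ is large enough.

Let $q^\circ\subset G$ be a heavy cell that minimizes $\inf_{x\in q}(\rho_i(x)+A_1\xi_k(x))$. This cell is not random, and $1/e_{q^\circ}$ is at most the $(G,i)$ term of $C_k$.

\emph{Step 4: the chosen cells are nearly as cheap.} At pull $l$, let $s_l$ be the sample count in $q_l$. The index of $q_l$ is at least that of $q^\circ$. By \eqref{eq:lip1},
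\[
e_{q_l}+L\frac{F_{s_l}}{s_l}+\eta^{-1/2}s_l^{-3/4}\ge e_{q^\circ}-U_{i,q^\circ},
\]
where $F$ refers to the stack $(i,q_l)$. The second terms on the left sum to at most $L\Gamma^{(j)}$. The third terms sum to at most
\[
4\sum_q\eta^{-1/2}j_q^{1/4}=4\sum_q(\eta j_q)^{1/4}(1/\eta)^{3/4}\le4(\eta j+N/\eta).
\]
Multiply the inequality for pull $l$ by $g_{q_l}\le A$, sum over $l\le j$, and use \eqref{eq:growth}. Since $\Gamma^{(j)}\le2\eta j+\sum_qD_{i,q}$, we get
\[
e_{q^\circ}\sum_{l\le j}g_{q_l}\le S_j+A\Big(jU_{i,q^\circ}+\eta j+\frac N\eta+\sum_qD_{i,q}\Big).
\]

Now consider a moment at which the task has made $j+1$ test pulls. By Step 2 and the monotonicity of the score, $S_j\le Z$ and $j\le Ab$. The last pull costs at most $A$, and $1+N/\eta\le Ab\eta$ by \eqref{eq:N}. So the task has cost at most
\[
\frac Z{e_{q^\circ}}+A\Big(b\eta+bU_{i,q^\circ}+\sum_qD_{i,q}\Big),
\]
where the sum is now over all cells of positive mass. The second term has expectation at most $Ab\eta$ by Lemma \ref{fluct} and \eqref{eq:N}. In the finite case the number of tasks is bounded. Summing over them and adding the cost of the survey completes the proof.
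\end{proof}

\subsection*{Proof of the upper bounds in Theorems \ref{weak}, \ref{second} and \ref{strict}}

Outside the stages, a map other than $\pi^*$ is played in round $t$ only if $\ln t<W$. By Lemma \ref{votes}, all such rounds together contribute at most $\Delta_{\max}\E e^W\le A$.

Let $\kappa$ be the last $k\ge k_0$ for which $\cA_k\cap\cB_k$ fails, with $\kappa=k_0$ if there is none. By \eqref{eq:prob}, $\kappa$ is almost surely finite and $\E2^{5\kappa}\le A$. Stages $1,\dots,\kappa+1$ use at most $A2^{5\kappa}$ rounds, so their expected cost is at most $A$.

All stages after $\kappa$ vote for $\pi^*$. Consider the last round $t\le n$ that is given to a stage; it costs at most $A$. Just before it, the scores of the stages after $\kappa$ sum to at most $\ln t\le\ln n$. If this round belongs to a stage $k\ge\kappa+2$, then stage $k-1$ has finished with score $2^{k-1}$. Hence $k\le k_n:=1+\lfloor\log_2\ln n\rfloor$.

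In the finite case let $C$ be $C_W$ or $C_S$, according to the setting. Apply Lemma \ref{stage} just before round $t$, and use $C_kZ\le CZ+2^k(C_k-C)_+$. This gives
\begin{equation}\label{eq:master}
\Reg_n\le C\ln n+A+\sum_{k=k_0}^{k_n}2^k\big((C_k-C)_++A\eta_k\big).
\end{equation}

\emph{Theorems \ref{weak} and \ref{strict}(a).} The partitions into cells are nested and generate the Borel sets of $\X$. By martingale convergence, almost every $x$ lies in $H_k$ eventually and has $\xi_k(x)\to0$. For each $(G,i)$, choose such a point with $\rho_i(x)$ arbitrarily close to its essential infimum on $G$. This shows that $\limsup_kC_k\le C$. Since $\eta_k\to0$ and $2^{k_n}\le2\ln n$, the sum in \eqref{eq:master} is $o(\ln n)$.

\emph{Theorem \ref{second}.} On $\cH$, every cell inside $[0,1)^m$ has mass at least $h^m/B$. This is at least $4/b$ for $k\ge k_0$, after enlarging $k_0$ uniformly over $\cH$. Hence $P(H_k)=1$, $r_k=h_k$ and $\xi_k\le Ah_k^\beta$. It follows that $C_k\le C_W+Ah_k^\beta$. For the stated schedule, both $h_k^\beta$ and $\eta_k$ are at most $A2^{-k\beta/(m+2\beta)}$. The sum in \eqref{eq:master} is therefore at most $A\sum_{k\le k_n}2^{\gamma k}\le A(\ln n)^\gamma$, uniformly over $\cH$.

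\emph{Theorem \ref{strict}(b).} Using only the first assertion of Lemma \ref{stage}, we get
\[
\Reg_n\le A+A\sum_{k\le k_n}N_k2^k\le A+Ah_{k_n}^{-m}\ln n.
\]
The numbers $f_k=\inf\{f(n):k_n\ge k\}$ tend to infinity. It suffices to let $h_k$ decrease so slowly that $h_k^{-m}=o(f_k)$. \qed

\subsection*{Proof of the lower bounds in Theorems \ref{weak} and \ref{strict}}

We use the standard change of measure inequality; see \cite{GMS}. Let two problems have the same context law, and let $\Pb$ and $\Pb'$ be the laws they induce under a given algorithm. For a stopping time $\tau\le n$, let $\mathrm{KL}_\tau$ be the divergence between the laws of the first $\tau$ rounds. By the chain rule, it is the $\Pb$-expectation of the sum over $t\le\tau$ of the divergences between the two reward laws at $(I_t,X_t)$. By data processing, every event $E$ determined by those rounds satisfies
\begin{equation}\label{eq:change}
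\mathrm{KL}_\tau\ge\Pb(E)\ln\frac1{\Pb'(E)}-\ln2.
\end{equation}

In the weak setting let $G=\X$. In the strict setting let $G$ be any nonempty subset that is both open and closed in $\X$ and on which $\pi^*$ is constant. Then $P(G)>0$. Fix $i\ne\pi^*(G)$ and $\epsilon>0$. Define the \emph{$(G,i,\epsilon)$-alternative} by changing only arm $i$, and only on $G$, to
\[
\mu_i'=\theta+\epsilon,\qquad(\sigma_i')^2=\sigma_i^2+(\theta+\epsilon-\mu_i)^2.
\]
The new mean is continuous, and on $G$ arm $i$ is now best by at least $\epsilon$. So the alternative is Strict. In the weak setting it is also Weak, because $\theta\ge3\mu_{j,\max}-2\mu_{j,\min}$ for every $j$. This holds for $j=*$ by definition and for the other arms by \eqref{eq:weak}.

Let $E$ be the event that at most $nP(G)/2$ of the first $n$ rounds have $X_t\in G$ and $I_t=i$. Consistency and Markov's inequality give $\Pb(E)\to1$. Except with exponentially small probability, $G$ is visited at least $3nP(G)/4$ times. In that case $E$ implies that the gaps incurred under the alternative sum to at least $\epsilon nP(G)/4$. So consistency gives $\Pb'(E)\le n^{-1+o(1)}$. By \eqref{eq:change},
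\begin{equation}\label{eq:info}
\E\sum_{t\le n}\mathbf 1\{I_t=i,X_t\in G\}\,
d\big(\theta(X_t)+\epsilon-\mu_i(X_t),\sigma_i^2(X_t)\big)\ge(1-o(1))\ln n.
\end{equation}
The regret from pulls of $i$ in $G$ is at least the left side times
\[
\essinf_G\frac{\Delta_i}{d(\theta+\epsilon-\mu_i,\sigma_i^2)}.
\]
As $\epsilon\to0$, this ratio converges to $\rho_i$ uniformly on $G$. Summing over $i$, and over the components in the strict setting, proves the lower bounds in Theorems \ref{weak} and \ref{strict}(a). Evidence UCB is consistent by the upper bounds, so the stated limits exist.

Suppose now that $\X$ has infinitely many components. Start with its partition into the nonempty level sets of $\pi^*$. In any finite partition into open and closed sets, some piece is disconnected and can be split. So there are arbitrarily many disjoint sets $G$ of the kind used above. Each contributes at least $(c-o(1))\ln n$, where $c=\inf\{\rho_i(x):i\ne\pi^*(x)\}>0$. Hence $\Reg_n/\ln n\to\infty$. \qed

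\subsection*{Proof of the lower bound in Theorem \ref{second}}

Constants now depend only on $K,m,\beta,B$. Fix a large $n$ and any algorithm, and put
\[
\Lambda=\sup_{M\in\cH}\big[\Reg_n(M)-C_W(M)\ln n\big].
\]
We may assume that $\Lambda\le\ln n$. Since $C_W$ is bounded on $\cH$, we then have $\Reg_n\le A\ln n$ throughout $\cH$.

\emph{The problems.} Let $P$ be uniform. In the problem $M_0$ all variances are $1$, $\mu_1(x)=1+(x_1-\frac12)_+$, and $\mu_i=0$ for $i\ge2$. Thus $\theta=5/2$. All nonzero gaps are at least $1$, with equality on $[0,\frac12]^m$.

Let $r=\lceil(\ln n)^{1/(m+2\beta)}\rceil$, and divide $[0,\frac12]^m$ into $r^m$ equal cubes $q$ with centers $x_q$. The problem $M_q$ differs from $M_0$ only in that
\[
\sigma_2^2=1-\psi_q,\qquad\psi_q(x)=\frac12\Big(\frac1{4r}-\|x-x_q\|\Big)_+^\beta.
\]
The bump $\psi_q$ vanishes outside $q$ and has height $\lambda=\frac12(4r)^{-\beta}\le\frac12$. All these problems belong to $\cH$. Put $d_0=d(\frac52,1)$ and $d_1=d(\frac52,1-\lambda)$. Since $-\partial_vd(\frac52,v)\ge\frac25$ for $0<v\le1$, we have
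\[
d_0\le1,\qquad d_1\le2,\qquad d_1-d_0\ge\frac{2\lambda}5,\qquad C_W(M_q)=\frac1{d_1}+\frac{K-2}{d_0}.
\]

\emph{Pulls outside the bump cause excess regret.} Take any of these problems, an arm $i\ge2$ and $0<\epsilon\le\frac12$. The $(\X,i,\epsilon)$-alternative has variances at most $10$ and nonzero gaps at least $1$, and it belongs to $\cH$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Pb(T_i(n)>n/2)\le\frac{A\ln n}n,\qquad\Pb'(T_i(n)\le n/2)\le\frac{A\ln n}n,
\end{equation}
uniformly in $\epsilon$. Apply \eqref{eq:change} and let $\epsilon\to0$ with $n$ fixed. This gives
\[
\E\sum_{t\le n}\mathbf 1\{I_t=i\}\,d(\tfrac52,\sigma_i^2(X_t))\ge\ln n-A\ln\ln n.
\]
Let $O_q$ count the pulls of arm $2$ outside $q$ up to round $n$. Under $M_q$ we obtain
\begin{align*}
d_1\E_qT_2(n)-(d_1-d_0)\E_qO_q&\ge\ln n-A\ln\ln n,\\
d_0\E_qT_i(n)&\ge\ln n-A\ln\ln n\qquad(i\ge3).
\end{align*}
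Since $\Reg_n(M_q)\ge\sum_{i\ge2}\E_qT_i(n)$, it follows that for every $q$,
\begin{equation}\label{eq:excess}
\Lambda\ge\frac\lambda5\,\E_qO_q-A\ln\ln n.
\end{equation}

\emph{The bump cannot be found in time.} Let $s=\lfloor(\ln n)/8\rfloor$. Let $\tau$ be the time of the $s$th pull of arm $2$, or $n$ if that is earlier. Apply \eqref{eq:change} to $M_0$, its $(\X,2,\epsilon)$-alternative and the event $\{T_2(\tau)<s\}=\{T_2(n)<s\}$. Using \eqref{eq:markov} and letting $\epsilon\to0$, we get for large $n$
\[
\Pb_0(T_2(\tau)<s)\le\frac{sd_0+\ln2}{\ln(n/(A\ln n))}\le\frac17.
\]

Let $J_q$ count the pulls of arm $2$ inside $q$ up to time $\tau$. Some $q$ has $\E_0J_q\le s/r^m$. For this $q$, the event $E=\{T_2(\tau)=s,\ J_q\le s/2\}$ satisfies $\Pb_0(E)\ge6/7-2/r^m$.

For $0\le\psi\le\frac12$ we have $\mathrm{KL}(N(0,1)\,\|\,N(0,1-\psi))\le\psi^2$. So the divergence from $M_0$ to $M_q$ up to time $\tau$ is at most
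\[
\lambda^2\,\E_0J_q\le\frac{\ln n}{32\,r^{m+2\beta}}\le\frac1{32}.
\]
Pinsker's inequality gives $\Pb_q(E)\ge6/7-2/r^m-1/8\ge1/2$ for large $n$. On $E$ we have $O_q\ge s/2$, so $\E_qO_q\ge s/4$. Substituting in \eqref{eq:excess},
\[
\Lambda\ge\frac{\lambda s}{20}-A\ln\ln n\ge c_1(\ln n)^{1-\beta/(m+2\beta)}=c_1(\ln n)^\gamma
\]
for all large $n$. \qed

\end{document}
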